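# The price of adaptation in sequential anomaly detection with many heterogeneous channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential identification of the anomalous channels among $M$ is studied when a fixed fraction of them can be sampled at a time and $M\to\infty$. The channels form $J$ groups of comparable sizes, each with its own known densities of finite Kullback–Leibler and $\chi^2$ divergence. The error levels vanish at most polynomially fast, and the expected stopping time is evaluated on sparse anomalous subsets. We characterize all continuous functions of the groups' sparsities that one procedure can attain to first order. They are those of an online scheduling problem in which each sparsity is disclosed at the corresponding sparse-mixture detection boundary. In contrast to the case of fixed $M$, a simultaneously optimal procedure need not exist. The unavoidable loss is a factor of at most $2-1/J$, and it can approach $2$ as $J$ grows. For two or more Gaussian groups of equal strength and subpolynomial error levels, there is no loss if and only if the sampled fraction is at least $\sqrt2-1$.**

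Index Terms — Anomaly detection, sequential design of experiments, sparse mixtures, adaptation, online scheduling.

## I. Introduction

A large monitoring system usually contains channels of several kinds and has too few sensors to watch all of them. The best division of the sensors depends on where the anomalies are, which is what the system is trying to find out. One would like to know whether this circularity costs anything.

For a fixed number of channels it costs nothing to first order. This principle goes back to Chernoff [2], [3]. It was established for a known number of anomalies in various cases in [4], [5]. Tsopelakos, Fellouris and Veeravalli [1], building on the full-sampling theory of [6], obtained one procedure that is asymptotically optimal under every anomalous subset of heterogeneous channels. Later work covers bounds on the number of anomalies [7], ordering rules [8], other error metrics [9] and composite hypotheses [10], always with the number of channels fixed. A growing number of channels is treated in [11]–[13], where the resource is the total sampling effort and there is no limit per time step.

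In this paper we consider the problem of [1] when the channels form finitely many large groups, a fixed fraction of them can be sampled at each step, and the anomalies are sparse. Learning how many anomalies a group contains then takes time of the same order as identifying them, and sensors must be committed in the meantime. Under the assumptions of Section II, we determine exactly which continuous first-order performances remain possible. It follows that Chernoff's principle can fail, and that $2$ is the sharp universal bound on the loss. It can fail even against the weaker benchmark in which only the total number of anomalies is known.

Several ingredients are classical. The error trade-off in a single channel is that of Hoeffding [18], which in the Gaussian case gives the exact-recovery boundary [19]. The disclosure time is the detection boundary of Ingster [14] and Donoho and Jin [15]; see [16] for general densities and [17] for estimation of the sparsity. Lemma 3 is the version of these facts that we need, and Lemma 2 adapts Graham's list-scheduling argument [20]. Our contribution is the equivalence between the sequential problem and the online scheduling problem, together with its consequences.

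Section II contains the formulation and Section III the results. Section IV describes the procedures, and Section V concludes. The proofs are in the appendices.

## II. Problem formulation

The $M$ channels are partitioned into known groups $G_1,\dots,G_J$ of sizes $M_1,\dots,M_J$. A channel in $G_j$ produces i.i.d. observations, with density $g_j$ if it is anomalous and $f_j$ if it is normal. Different channels are independent. We keep $J$ and the densities fixed, and assume
$$I_j=\int g_j\log\frac{g_j}{f_j}\in(0,\infty),\qquad D_j=\int f_j\log\frac{f_j}{g_j}\in(0,\infty),\qquad \int\frac{g_j^2}{f_j}<\infty. \tag{1}$$

At each step a procedure samples at most $K$ channels, chosen from the past data and independent randomization. Since observations can be ignored, this is equivalent to sampling exactly $K$. The procedure stops at a time $T$ and declares a set $\Delta$ anomalous. We write $P_A$ and $E_A$ when the anomalous subset is $A$. We set $H=\log M$ and let $M\to\infty$ with
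$$M_j/M\to\pi_j>0,\qquad K/M\to\rho\in(0,1]. \tag{2}$$

### A. Two versions of the problem

When the number of anomalies is unknown, $C_{\alpha,\beta}$ is the class of procedures with
$$P_A(\Delta\setminus A\ne\emptyset)\le\alpha,\qquad P_A(A\setminus\Delta\neq\emptyset)\le\beta$$
for every $A\subseteq[M]$. We assume that
$$\alpha,\beta\to0,\qquad |\log\beta|/H\to a\in[0,\infty),\qquad |\log\alpha|/H\to b\in[0,\infty). \tag{3}$$
Assumptions (1)–(3) are in force throughout.

The *profile* of $A$ is the vector $s(A)$ with coordinates $\log(1+|A\cap G_j|)/H$. A continuous function $\Phi:[0,1]^J\to(0,\infty)$ is *achievable* if there are procedures in $C_{\alpha,\beta}$ with
$$\limsup_{M\to\infty}\ \max_{|A|\le M/H}\Big\{\frac{E_A[T]}{H}-\Phi(s(A))\Big\}\le0. \tag{4}$$
Thus the errors are controlled for all subsets, while the time is evaluated on sparse ones.

When the number of anomalies is known to be $L$, $C_\gamma$ is the class of procedures with $P_A(\Delta\ne A)\le\gamma$ whenever $|A|=L$.

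### B. Notation

Let $S_i(k)$ be the log-likelihood ratio (LLR) of the first $k$ observations of channel $i$, and let $\Lambda_i(n)$ be the LLR of those collected by time $n$. Put $\psi_j(\theta)=\log\int f_j^{1-\theta}g_j^{\theta}$ and define
$$\tau_j(x,y)=\inf_{0<\theta<1}\frac{(1-\theta)x+\theta y}{-\psi_j(\theta)},\qquad r_j(\sigma)=\sup_{1<\lambda\le2}\frac{(\lambda(1-\sigma)-1)^+}{\psi_j(\lambda)}. \tag{5}$$
We set $\tau_j=-\infty$ if either argument is negative.

About $\tau_j(x,y)H$ observations are needed to test one channel with error probabilities $M^{-x}$ and $M^{-y}$. About $r_j(\sigma)H$ observations per channel are needed to notice that $G_j$ contains $M^\sigma$ anomalies. Finally, let
$$U_j(x;\sigma)=\max\{\tau_j(1,\sigma+a-x),\ \tau_j(1+b,\sigma-x)\}. \tag{6}$$

For *Gaussian* groups, meaning $f_j=N(\mu_j,1)$ and $g_j=N(\mu_j',1)$, we have $D_j=I_j$ and $\psi_j(\theta)=I_j\theta(\theta-1)$. Hence
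$$I_j\tau_j(x,y)=(\sqrt x+\sqrt y)^2,\qquad I_jr_j(\sigma)=\begin{cases}(1-\sqrt\sigma)^2,&\sigma\le1/4,\\ (1/2-\sigma)^+,&\sigma>1/4.\end{cases} \tag{7}$$

## III. Main result

### A. The scheduling problem

A *schedule* is a vector $y=(y_1,\dots,y_J)$ of Lipschitz functions on $[0,\infty)$ with $y_j(0)=0$ and, almost everywhere,
$$0\le y_j'\le1,\qquad \sum_j\pi_jy_j'\le\rho .$$
It represents giving $y_j(t)H$ observations to a typical channel of $G_j$ by time $tH$. With $t_j(x)=\inf\{t:D_jy_j(t)\ge x\}$, its *completion time* under the profile $s$ is
$$\Theta(y,s)=\max_j\ \sup_{0\le x\le s_j+a}\{t_j(x)+U_j(x;s_j)\}. \tag{8}$$
This is nondecreasing in $s$. The reason for (8) is that when typical normal channels have reached the LLR $-xH$, a few channels will still need $U_j(x;s_j)H$ further steps, however many sensors are free.

The *separation time* of two distinct profiles is
$$d(s,s')=\min_{j:\,s_j\ne s_j'}r_j(\max\{s_j,s_j'\}).$$
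For a finite set $\mathcal S$ of profiles, an *online schedule* is a family $(y^s)_{s\in\mathcal S}$ of schedules such that $y^s=y^{s'}$ on $[0,d(s,s')]$ for all $s\neq s'$.

### B. Unknown number of anomalies

**Theorem 1:** A continuous function $\Phi$ is achievable if and only if, for every finite $\mathcal S\subset[0,1]^J$ and every $\epsilon>0$, there is a random online schedule such that
$$E[\Theta(y^s,s)]\le\Phi(s)+\epsilon\qquad\text{for all } s\in\mathcal S. \tag{9}$$

We next identify the benchmark. Let $x_j(u)$ be the largest $x\geq 0$ with $U_j(x;s_j)\ge u$, or $0$ if there is none. Define
$$W(u)=\sum_j\frac{\pi_jx_j(u)}{D_j},\qquad \bar u=\max_jU_j(0;s_j),\qquad \Theta^*(s)=\sup_{0\le u\le\bar u}\Big\{u+\frac{W(u)}{\rho}\Big\}. \tag{10}$$

**Proposition 1:** Let $\ell_j=M^{s_j+o(1)}$ be positive integers with $\sum_j\ell_j\le M/H$. Then
$$\inf_{C_{\alpha,\beta}}\ \max_{A:\,|A\cap G_j|=\ell_j\ \forall j}E_A[T]\sim\Theta^*(s)\,H .$$

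The analogue of the simultaneous optimality in [1] would be the achievability of $\Theta^*$. We therefore define the *price of adaptation*
$$\Gamma=\inf\{c:\ c\,\Theta^*\text{ is achievable}\}\ge1 .$$
By Theorem 1, $\Theta^*$ is achievable exactly when $\Gamma=1$.

**Theorem 2:**

(i) We always have $\Gamma\le2-1/J$.

(ii) If $J\ge2$ and $a=0$, then $\Gamma>1$ for all sufficiently small $\rho$, whatever the densities satisfying (1).

(iii) For every $J\geq 2$ there are $J$ Gaussian groups with distinct $I_j$, and a $\rho>0$, such that for $a=b=0$ we have $\Gamma\ge2-O(J^{-1}\log J)$.

**Theorem 3:** Suppose that the groups are Gaussian and $a=b=0$.

(i) If $\rho\ge1/2$, then $\Gamma=1$.

(ii) If $J\ge2$ and $I_1=\dots=I_J$, then $\Gamma=1$ if and only if $\rho\ge\sqrt2-1$.

The threshold in (ii) depends neither on the number of groups nor on their proportions.

### C. Known number of anomalies

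The benchmark $\Theta^*$ is tuned to the number of anomalies in every group. The second version of the problem gives a weaker benchmark, and even that can be out of reach.

**Theorem 4:** Let $a=b=0$.

(i) If $\gamma\to0$, $|\log\gamma|=o(H)$ and $L=M^{\sigma+o(1)}$ with $0<\sigma<1$, then
$$\inf_{C_\gamma}\max_{|A|=L}E_A[T]\sim B(\sigma)H,\qquad\text{where } B(\sigma)=\Theta^*(\sigma,\dots,\sigma).$$

(ii) Consider two Gaussian groups with $\pi_1=\pi_2$ and $I_1<I_2<2I_1$. For all sufficiently small $\rho$, the function $s\mapsto B(\max_js_j)$ is not achievable.

## IV. Stopping, decision and sampling rules

We now describe the procedures behind Theorem 1. Suppose that $\Phi$ satisfies (9), and fix $\epsilon\in(0,1/2)$. Choose two further constants.

- Take $\delta$ with $1/\delta\geq3$ an integer, so small that changing the arguments by at most $2\delta$ changes each $r_j$ by at most $\epsilon/4$ and $\Phi$ by at most $\epsilon$.
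- Take $\eta>0$ so small that, for all $j$ and all $x,y\in[0,1+a+b]$,
$$3\eta\le(1-\epsilon)\rho\epsilon D_j,\qquad \tau_j(x+3\eta,y+3\eta)<\tau_j(x,y)+\epsilon/2. \tag{11}$$

Let $\mathcal S=\{2\delta,3\delta,\dots,1\}^J$, and draw an online schedule satisfying (9), independently of the data. By Carathéodory's theorem we may assume that it takes finitely many values, all with finite completion times.

### A. Estimating the profile

In each group, $\lfloor\epsilon\rho M_j/3\rfloor$ random channels are *scouts* and are sampled at every step. For each $\sigma\in\{\delta,\dots,1-2\delta\}$, the test of Lemma 3(ii) below is applied to the scouts at time $\lfloor(r_j(\sigma)+\epsilon/4)H\rfloor$. Put
$$\hat s_j=2\delta+\max\{\sigma:\text{test }\sigma\text{ fires}\},\qquad\max\emptyset=0 .$$
By time $(t+\epsilon/2)H$ we know whether $r_j(\hat s_j)\le t$, and if so we know $\hat s_j$. Any two profiles consistent with this information have separation time greater than $t$. Hence $y^{\hat s}$ is then known on $[0,t]$.

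### B. Sampling rule

Define
$$z_j(t)=(1-\epsilon)\rho\min\{t,\epsilon\}+y_j^{\hat s}\big((1-\epsilon)(t-\epsilon)^+\big).$$
By the preceding paragraph, $z_j$ is known before it is needed. By time $n$, group $j$ receives $\lfloor M_jHz_j(n/H)\rfloor$ *regular slots*, assigned to its channels cyclically in a random order.

A channel $i\in G_j$ is *flagged* the first time that $S_i(k)>-kD_j+\eta H$. From then on it is sampled at every step. If the scouts, flagged channels and regular slots ever require more than $K$ sensors, we pass to the fallback below.

### C. Stopping and decision rules

Sampling continues until time $\lfloor\hat tH\rfloor$, where
$$\hat t=\epsilon+\frac{\Theta(y^{\hat s},\hat s)+\epsilon}{1-\epsilon}.$$
All tests are completed earlier, since $\Theta\ge1/I_j\ge r_j$ by Lemma 1. We then look in each group for a set $B\subseteq G_j$ such that
$$\sum_{i\in G_j\setminus B}e^{\Lambda_i}\le\frac{\beta\,w_{|B|}}{16J},\qquad \sum_{i\in B}e^{-\Lambda_i}\le\frac{\alpha}{16J\,w_{|B|}},\qquad w_k=\frac{M_j-k+1}{k+1}. \tag{12}$$
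Such a set consists of the channels with $e^{\Lambda_i}>w_{|B|}$, so there is at most one of each size. If every group has one, we stop and declare the union of the smallest ones.

Otherwise we use the *fallback*. It takes $\lceil c_0H\rceil$ fresh observations from every channel and declares those with positive LLR. For a large constant $c_0$, its error probability is at most $M\max_je^{c_0H\psi_j(1/2)}\le\min\{\alpha,\beta\}/2$. It takes $O(H)$ steps.

## V. Discussion

With a fixed number of channels, the anomalous subset is learned in a negligible part of the stopping time, and sampling frequencies determine the performance. With many channels, the order of sampling also matters, and it must be chosen before sparse groups reveal themselves. An arbitrarily small fraction of scouts learns the profile as early as full sampling would, to first order. The loss therefore comes from the delay in learning, and buying more exploration cannot remove it.

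Our results are first-order, and they require finitely many groups and sparse anomalies. Theorem 2 determines the gap between the worst-case price and $2$ only up to a factor of order $\log J$. The exact worst-case price for a given $J$, and the case of a continuum of channel types, remain open.

## Appendix A: Deterministic facts

We omit the group index when a single group is involved. We write "w.h.p." for "with probability tending to one". Let $q_\theta=f^{1-\theta}g^\theta e^{-\psi(\theta)}$, under which the one-step LLR has mean $\psi'(\theta)$.

**Lemma 1:**

(i) On $[0,\infty)^2$, $\tau$ is nondecreasing and continuous, $\tau(x,0)=x/I$, and $\tau(x,y+z)\ge\tau(x,y)+z/D$.

(ii) If $0<v\le\tau(m,h)$, there is $\theta\in[0,1]$ with $v\,\mathrm{KL}(q_\theta\|f)\le m$ and $v\,\mathrm{KL}(q_\theta\|g)\le h$.

(iii) The function $r$ is continuous, nonincreasing and at most $1/I$. It is positive exactly on $[0,1/2)$.

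*Proof:* The function $\psi$ is convex, vanishes at $0$ and $1$, and has $\psi'(0)=-D$ and $\psi'(1)=I$. This gives $\tau(x,0)=x/I$ and $\tau(0,z)=z/D$. As an infimum of nondecreasing linear functions, $\tau$ is nondecreasing, superadditive, concave and upper semicontinuous. Concavity gives continuity in the interior. Monotonicity and the boundary values give lower semicontinuity on the boundary. This proves (i).

For (ii), let $\theta$ minimize the nonnegative function $F(\theta)=(1-\theta)m+\theta h+v\psi(\theta)$ on $[0,1]$. Then $\theta F'(\theta)\le0\le(1-\theta)F'(\theta)$. The claim follows from
$$m-v\,\mathrm{KL}(q_\theta\|f)=F(\theta)-\theta F'(\theta),\qquad h-v\,\mathrm{KL}(q_\theta\|g)=F(\theta)+(1-\theta)F'(\theta).$$

For (iii), $\psi(\lambda)\ge(\lambda-1)I$ gives $r\le1/I$. Thus $r$ is a finite, convex, lower semicontinuous function on $[0,1]$, hence continuous. The other claims follow from (5) and $\psi(2)<\infty$. ∎

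**Lemma 2:** We have $\inf_y\Theta(y,s)=\Theta^*(s)$, and $\Theta^*$ is continuous.

*Proof:* Let $u\le\bar u$. Every group must reach $x_j(u)$ by time $\Theta(y,s)-u\geq0$, so $\rho(\Theta(y,s)-u)\ge W(u)$. This gives the lower bound.

For the upper bound, divide time into intervals of length $\delta$. Call $U_j(D_jy_j;s_j)$ the *level* of group $j$. In each interval, serve the groups at rate one in decreasing order of their initial levels until the capacity is exhausted, the last one possibly at a smaller rate. By Lemma 1(i),
$$U_j(x;s_j)\le U_j(x_0;s_j)-(x-x_0)/D_j\qquad\text{for }x_0\le x. \tag{13}$$

Fix $j$ and $x\le s_j+a$. If group $j$ is served at rate one until $t_j(x)$, then (13) gives $t_j(x)+U_j(x;s_j)\le\bar u$.

Otherwise, consider an interval starting before $t_j(x)$ in which its rate is smaller. Let $u$ be its level at the start, and let $t'$ be the end of the interval. The groups of level at least $u$ have total proportion above $\rho$. Levels only decrease, so the same was true in every earlier interval. All capacity up to $t'$ therefore went to groups of level at least $u$, whence $\rho t'\le W(u)+\delta$. Applying (13) from the last such interval gives $t_j(x)+U_j(x;s_j)\le t'+u\le\Theta^*(s)+\delta/\rho$.

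For continuity, precede any schedule by serving all groups at rate $\rho$ for time $\delta/(\rho\min_jD_j)$. We have $U_j(x;\sigma+\delta)=U_j(x-\delta;\sigma)$ for $x\ge\delta$, and $U_j(0;\cdot)$ is uniformly continuous on bounded sets. Hence raising all coordinates of $s$ by $\delta$ raises $\Theta^*$ by an amount that vanishes uniformly with $\delta$. Monotonicity completes the proof. ∎

## Appendix B: Learning the profile

**Lemma 3:** Suppose that $N$ channels of one group are each observed $k=\lfloor tH\rfloor$ times, where $N/M$ is bounded away from zero. Suppose that a uniformly chosen set of $\ell$ of them is anomalous.

(i) If $\ell=M^{\sigma+o(1)}$ and $0\le t<r(\sigma)$, the total variation distance between the law of the data and its law with no anomalies tends to zero.

(ii) If $\sigma>0$ and $t>r(\sigma)$, there is a test, not depending on $\ell$, that fires w.h.p. when $\ell/M^\sigma\to\infty$ and w.h.p. does not fire when $\ell/M^\sigma\to0$.

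*Proof:* Let $F(\lambda)=1-\lambda(1-\sigma)+t\psi(\lambda)$.

(i) Choose $\lambda\in(1,2]$ with $F(\lambda)<0$. Put $p=\ell/N$, $Y=e^{S(k)}$ and $\tilde Y=Y1\{pY\le1\}$. Both $\ell P_g(pY>1)$ and $Np^2E_f\tilde Y^2$ are at most
$$NE_f(pY)^\lambda=M^{F(\lambda)+o(1)}\to0 .$$
The likelihood ratio $\mathcal L$ is the average of $\prod_{i\in A}Y_i$ over $|A|=\ell$. Define $\tilde{\mathcal L}\le\mathcal L$ in the same way from the $\tilde Y_i$. Then $E_f\tilde{\mathcal L}=(1-P_g(pY>1))^\ell\to1$. For independent uniform sets $A,A'$ and $w=\max\{1,E_f\tilde Y^2\}$,
$$E_f\tilde{\mathcal L}^2\le E\,w^{|A\cap A'|}\le(1+p(w-1))^\ell\le\exp(Np^2E_f\tilde Y^2)\to1 .$$
The second inequality follows by expanding in powers of $w-1$ and using $P(B\subseteq A')\le p^{|B|}$. Thus $\tilde{\mathcal L}\to1$ in $L^2$, and $E_f|\mathcal L-1|\to0$.

(ii) Now $F>0$ on $[1,2]$. Let $\lambda$ minimize it there, so that $(\lambda-1)F'(\lambda)\le0\le(2-\lambda)F'(\lambda)$. In particular $\mu=\psi'(\lambda)\in[I,\infty)$. Choose $\delta_k\to0$ so slowly that the event $|S(k)-k\mu|\le k\delta_k$ has $q_\lambda$-probability tending to one. By a change of measure, its probabilities $p_f,p_g$ under $f,g$ satisfy $p_f/p_g\to0$ and
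$$Mp_f=M^{F(\lambda)-\lambda F'(\lambda)+o(1)},\qquad M^\sigma p_g=M^{F(\lambda)-(\lambda-1)F'(\lambda)+o(1)} .$$
Consequently, both $M^\sigma p_g$ and $(M^\sigma p_g)^2/(Mp_f)$ are at least $M^{F(\lambda)+o(1)}\to\infty$.

Let $X$ count the channels in which the event occurs. The statistic $(X-Np_f)/(p_g-p_f)$ has mean $\ell$ and variance at most $4(Mp_f+\ell p_g)/p_g^2=o(M^{2\sigma}+\ell M^\sigma)$. Let the test fire when this statistic exceeds $M^\sigma$, and apply Chebyshev's inequality. ∎

## Appendix C: Necessity in Theorem 1

**Lemma 4:** Let $m,h\ge0$, $0\le v<\tau(m,h)$ and $\eta>0$. Give some normal channels of one group nonnegative weights $p_i$ with $\sum_ip_i=1$ and $\max_ip_i\le M^{-m+o(1)}$. Suppose that each is sampled at most $vH+1$ times, by any adaptive rule with independent side information. Then, w.h.p. and uniformly in the rule and the weights,
$$\sum_ip_ie^{\Lambda_i}\ge M^{-h-\eta}.$$
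For anomalous channels the same holds with $e^{-\Lambda_i}$ in place of $e^{\Lambda_i}$ and $\tau(h,m)$ in place of $\tau(m,h)$.

*Proof:* Put $k=\lfloor vH\rfloor+1$. Take $\theta$ from Lemma 1(ii), applied with a number strictly between $v$ and $\tau(m,h)$. Let $V$ and $V'$ be the LLRs of $q_\theta$ against $f$ and against $g$, based on $k$ observations, so that $S(k)=V-V'$.

Choose $0<\delta<\eta$ and put $m'=v\,\mathrm{KL}(q_\theta\|f)+\delta$. If $\theta>0$, take $\delta$ so small that $m'<m$. The event $\mathcal E=\{V\le m'H,\ V'\le(h+\delta)H\}$ has $q_\theta$-probability tending to one.

Under $f$, the sum $\sum_ip_ie^{V_i}1_{\mathcal E_i}$ thus has mean tending to one. If $\theta>0$, its variance is at most $M^{m'-m+o(1)}$. If $\theta=0$, the sum is at most one. In both cases it tends to one in probability. Hence $\bar{\mathcal L}=\sum_ip_ie^{S_i(k)}\ge M^{-h-\delta}/2$ w.h.p.

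The conditional mean of $\bar{\mathcal L}$ given the collected data is $\mathcal L=\sum_ip_ie^{\Lambda_i}$. By the conditional Markov inequality,
$$P(\mathcal L<M^{-h-\eta},\ \bar{\mathcal L}\ge M^{-h-\delta}/2)\le2M^{\delta-\eta}\to0 .$$
Interchanging $f$ and $g$ gives the last assertion. ∎

Let $Q$ be the law under which $A$ is uniform among the sets with counts $\ell_j$ as in Proposition 1. No observations are taken after $T$. Let $\bar y_j(t)M_jH$ be the number of observations from $G_j$ by time $tH$, interpolated linearly. For a fixed group $G$, write $\sigma$ for its coordinate of $s$, and set
$$Z_0=\sum_{i\in G\setminus A}e^{\Lambda_i},\qquad Z_1=\sum_{i\in G\cap A}e^{-\Lambda_i}.$$

**Lemma 5:** Fix $t\ge0$, $x\in[0,\sigma+a]$ and $0<\epsilon<1/I$, and put $t'=t-U(x;\sigma)+\epsilon$. For all sufficiently small $\eta>0$ and any sampling rule, the following holds w.h.p. under $Q$. If, at time $\lfloor tH\rfloor$,
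$$Z_0\le M^{1-\sigma-a+\eta}\quad\text{and}\quad Z_1\le M^{\sigma-1-b+\eta}, \tag{14}$$
then $t'\ge0$ and $D\bar y(t')\ge x-\epsilon$. When $a=b=0$ and $\sigma>0$, either inequality in (14) suffices.

*Proof:* Suppose first that $t'<0$, so that $t<U(0;\sigma)$. If $t<\tau(1+b,\sigma)$, apply Lemma 4 to the anomalous channels with equal weights, $m=\sigma$ and $h=1+b-3\eta$. If $t<\tau(1,\sigma+a)$ and $\sigma+a>0$, apply it to the normal channels with $m=1$ and $h=\sigma+a-3\eta$. At least one case applies, because for $\sigma+a=0$ the second term attains the maximum in (6). The corresponding inequality in (14) then fails w.h.p.

Now let $t'\ge0$. We may assume $x>\epsilon$. Put $n_0=\lfloor t'H\rfloor$, so that at most $(U(x;\sigma)-\epsilon)H+1$ steps remain. Call a channel of $G$ *late* if $\Lambda_i(n_0)\ge-(x-3\eta)H$, and let $X$ count the late normal channels. We show that w.h.p. $X\ge\eta M$ contradicts (14).

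*Case 1: $U(x;\sigma)=\tau(1,\sigma+a-x)$.* Condition on $A$ and the history at $n_0$. On $\{X\ge\eta M\}$, apply Lemma 4 to the subsequent observations of the late normal channels, with equal weights. W.h.p.,
$$Z_0\ge\eta M\cdot M^{-x+3\eta}\cdot M^{-(\sigma+a-x)-\eta},$$
which violates the first inequality in (14).

*Case 2: $U(x;\sigma)=\tau(1+b,\sigma-x)$.* Here $x\le\sigma$. Let $Y$ be the sum of $e^{-\Lambda_i(n_0)}$ over the late anomalous channels. We claim that
$$Q(X\ge\eta M,\ Y<\eta\ell/4)\to0. \tag{15}$$

To see this, first make the labels in $G$ independent, with prior odds $\omega=\ell/(|G|-\ell)$. Given the history they remain independent, with odds $\omega e^{\Lambda_i}$. Hence, if $\xi$ is the conditional mean of $X$, that of $Y$ is $\omega\xi$.

- If $\xi\le\eta M/2$, Hoeffding's inequality bounds the conditional probability of $X\ge\eta M$ by $e^{-\eta^2M/2}$.
- Otherwise $\omega\xi\ge\eta\ell/2$. The summands of $Y$ lie in $[0,M^{x-3\eta}]$, so the Chernoff bound for $Y<\eta\ell/4$ is $\exp(-\eta\ell M^{3\eta-x}/16)\le\exp(-M^\eta)$.

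The number of anomalies in $G$ equals its mode $\ell$ with probability at least $1/(M+1)$. Conditioning on this event recovers $Q$ and proves (15).

On $\{Y\ge\eta\ell/4\}$, the weights $e^{-\Lambda_i(n_0)}/Y$ of the late anomalous channels are at most $M^{-(\sigma-x)}$. Apply Lemma 4 conditionally, with $h=1+b-3\eta$; this is allowed for small $\eta$ by the continuity of $\tau$. It gives $Z_1\ge YM^{-1-b+2\eta}$ w.h.p., which violates the second inequality in (14).

Thus w.h.p. (14) implies $X<\eta M$. By the strong law and Markov's inequality, w.h.p. all but $o(M)$ normal channels need at least $(x-4\eta)H/D$ observations to fall below $-(x-3\eta)H$. Therefore, for small $\eta$,
$$D\bar y(t')\ge(1-\eta/\pi-o(1))(x-4\eta)\ge x-\epsilon .$$
If $a=b=0$ and $\sigma>0$, the two terms of (6) coincide. Each of the contradictions above then applies to both inequalities in (14). ∎

*From a procedure to a schedule.* Take a procedure in $C_{\alpha,\beta}$. For $i\in G\setminus A$,
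$$E_A[e^{\Lambda_i(T)};\Delta=A]=P_{A\cup\{i\}}(\Delta=A).$$
For a fixed set $A'$, the events $\{\Delta=A'\setminus\{i\}\}$ are disjoint missed detections. Averaging over $A$, and arguing symmetrically for $Z_1$, we get
$$E_Q[Z_0(T);\Delta=A]\le\frac{\beta(|G|-\ell)}{\ell+1},\qquad E_Q[Z_1(T);\Delta=A]\le\frac{\alpha\ell}{|G|-\ell+1}.$$
Since $Q(\Delta\ne A)\to0$, for each $\eta>0$ the bounds (14) hold w.h.p. at time $T$, in every group.

Fix a small $\epsilon>0$ and $t_{\max}<\infty$. Apply Lemma 5 to the finitely many multiples $t\le t_{\max}+\epsilon$ and $x\le s_j+a$ of $\epsilon$. Round $T/H$ up and an arbitrary $x$ down to such multiples. Since $U_j$ is nonincreasing in $x$, w.h.p. on $\{T\le t_{\max}H\}$ we have
$$D_j\bar y_j\big(T/H-U_j(x;s_j)+2\epsilon\big)\ge x-2\epsilon$$
for all $j$ and $x\le s_j+a$, the argument of $\bar y_j$ being nonnegative.

Let $c=\max\{1,(3+a)/(\rho\min_jD_j)\}$ and define
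$$y_j(t)=\rho\min\{t,c\epsilon\}+(1-\epsilon)\bar y_j((t-c\epsilon)^+).$$
By (2), $y$ is a schedule for large $M$. Its initial part makes up the shortfall, since $(3+a)\epsilon+(1-\epsilon)(x-2\epsilon)\ge x$. Therefore
$$\Theta(y,s)\le T/H+(c+2)\epsilon\qquad\text{w.h.p. on }\{T\le t_{\max}H\}. \tag{16}$$

*Coupling the profiles.* Suppose that the procedures achieve $\Phi$, and fix $\mathcal S$. For $s\in\mathcal S$ use the counts $\ell_j=\lceil M^{s_j}/H^2\rceil$.

For each group, generate a reference array of observations with no anomalies. For each value $\sigma$ of $s_j$ occurring in $\mathcal S$, generate one array with the corresponding number of uniformly placed anomalies. By Lemma 3(i) and maximal coupling, we can make it agree w.h.p. with the reference array in the first $\lfloor(r_j(\sigma)-\epsilon)^+H\rfloor$ observations of every channel. Do this independently for the different groups.

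Run the procedure on the arrays belonging to each $s\in\mathcal S$, with common randomization. W.h.p. the runs for $s$ and $s'$ sample identically up to time $(d(s,s')-\epsilon)^+H$. Since $c\ge1$, the resulting schedules $y^s$ then form an online schedule.

If the coupling fails, or (16) fails, or some run lasts longer than $t_{\max}H$, replace every $y^s$ by the uniform schedule $y_j(t)=\rho t$. Its completion time is bounded by a constant $\Theta_0$. The family is now always online, and (4) and Markov's inequality give
$$E[\Theta(y^s,s)]\le\Phi(s)+(c+2)\epsilon+\frac{\Theta_0}{t_{\max}}\sum_{s'\in\mathcal S}\Phi(s')+o(1).$$
Taking $\epsilon$ small, and then $t_{\max}$ and $M$ large, proves (9). ∎

## Appendix D: Sufficiency in Theorem 1

*Error control.* The procedure treats the channels of a group symmetrically. We may therefore average over the $\ell$-subsets of one group, of size $N$, keeping the rest of $A$ fixed.

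Consider the event that the procedure stops by (12) with $p$ missed detections and $q$ false alarms in this group. The declared set $B$ has size $k=\ell-p+q$. Change measure from $A\cap G$ to $B$. The likelihood ratios, summed over the possible sets $A\cap G$, are at most
$$\frac{1}{p!\,q!}\Big(\sum_{i\in G\setminus B}e^{\Lambda_i}\Big)^p\Big(\sum_{i\in B}e^{-\Lambda_i}\Big)^q .$$
By (12), the event has probability at most
$$\frac{\binom Nk}{\binom N\ell}\,w_k^{p-q}\,\frac{1}{p!\,q!}\Big(\frac{\beta}{16J}\Big)^p\Big(\frac{\alpha}{16J}\Big)^q .$$
For $d=p-q\ge0$, since $N-k\ge d$,
$$\frac{\binom Nk}{\binom N{k+d}}w_k^d=\prod_{i=1}^d\frac{k+i}{k+1}\cdot\frac{N-k+1}{N-k+1-i}\le(d+1)^d\le e^dd!\,.$$
Taking complements gives the same bound with $|d|$ when $d<0$. The probability is thus at most $(e\beta/(16J))^p(e\alpha/(16J))^q$.

Summing over $p\ge1$, $q\ge0$ and the groups gives at most $\beta/2$. Likewise, false alarms have probability at most $\alpha/2$. Together with the fallback, the procedure belongs to $C_{\alpha,\beta}$.

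*Estimation and capacity.* By compactness, it suffices to consider a subsequence of sets with $|A|\le M/H$ and $s(A)\to s$. Whenever $s_j>0$, the number of anomalous scouts in $G_j$ is $M^{s_j+o(1)}$ w.h.p. By Lemma 3(ii), w.h.p. all tests with $\sigma<s_j$ fire and none with $\sigma>s_j$ does. Hence w.h.p.
$$s_j\le\hat s_j\le s_j+2\delta\qquad\text{for all }j. \tag{17}$$

By the strong law, a normal channel is flagged within $O(H)$ observations with probability $o(1)$. There are only $o(M)$ anomalous channels. Regular slots and scouts need at most $(1-2\epsilon/3)\rho M+o(M)$ sensors. Thus w.h.p. the limit $K$ is never exceeded. We work on these events.

*The check succeeds.* Fix a group and put $\sigma=s_j$. Split the observations of each channel at the deadline into the first $k$ and the remaining $v$, as follows.

- For a scout, $k=0$.
- For any other flagged channel, observation $k+1$ is the one that caused the flag.
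- For the remaining channels, $v=0$.

With $x=kD/H-2\eta$, in all cases
$$S_i(k)\le-(x+\eta)H\le-(x^+-\eta)H. \tag{18}$$
Moreover,
$$x\le\sigma+a\quad\Longrightarrow\quad v\ge(U(x^+;\sigma)+\epsilon/2)H. \tag{19}$$

For scouts, (19) follows from the definition of $\hat t$. For the other channels, let $t'=\epsilon+t_j(x^+)/(1-\epsilon)$, with $t_j$ computed from $y^{\hat s}$. By (11), $Dz_j(t')\ge x^++3\eta$. So the channel has at least $Hz_j(t')-2>k$ regular slots by time $\lceil t'H\rceil$. By (8) and (17), $\hat t-t'\ge U(x^+;\sigma)+\epsilon$. The channel is therefore flagged by time $\lceil t'H\rceil$ and sampled at every later step, which proves (19).

Now fix a deterministic pair $(k,v)$ satisfying (19), and let $\mathcal E$ be the event (18). We claim that
$$E_f\big[\min\{1,M^{\sigma+a-1}e^{S(k+v)}\};\mathcal E\big]\le M^{-1-\eta}, \tag{20}$$
$$E_g\big[\min\{1,M^{1+b-\sigma}e^{-S(k+v)}\};\mathcal E\big]\le M^{-\sigma-\eta}. \tag{21}$$

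If $x>\sigma+a$, then (20) follows from $E_f[e^{S(k+v)};\mathcal E]\le M^{-x-\eta}$. Otherwise, (11) and (19) give a $\theta\in(0,1)$ with
$$-v\psi(\theta)/H\ge1-\theta+\theta(\sigma+a-x^+)+3\eta .$$
Using $\min\{1,w\}\le w^\theta$, the left side of (20) is at most $M^{\theta(\sigma+a-1-x^++\eta)}e^{v\psi(\theta)}\le M^{-1-2\eta}$.

If $x>\sigma$, then (21) follows from $P_g(\mathcal E)\le M^{-x-\eta}$. Otherwise there is a $\theta\in(0,1)$ with
$$-v\psi(\theta)/H\ge(1-\theta)(1+b)+\theta(\sigma-x^+)+3\eta .$$
Use $\min\{1,w\}\le w^{1-\theta}$ and $E_g[e^{-(1-\theta)S(k)};\mathcal E]=E_f[e^{\theta S(k)};\mathcal E]$. The left side of (21) is then at most $M^{(1-\theta)(1+b-\sigma)-\theta(x^+-\eta)}e^{v\psi(\theta)}\le M^{-\sigma-2\eta}$.

Sum (20) and (21) over the respective channels and over all $O(H^2)$ pairs satisfying (19) with $k+v=O(H)$. This sum does not depend on which pairs the procedure selects. By Markov's inequality, w.h.p. both sums of minima are at most $M^{-\eta/2}<1$, so no minimum is truncated. Hence, at the deadline,
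$$Z_0\le M^{1-\sigma-a-\eta/2},\qquad Z_1\le M^{\sigma-1-b-\eta/2}.$$
Since $w_{|A\cap G_j|}=M^{1-\sigma+o(1)}$, the set $A\cap G_j$ satisfies (12) for large $M$.

*Expected time.* The fallback is used with probability $o(1)$, and $T=O(H)$ always. The estimate $\hat s$ depends only on the scouts' observations, so it is independent of the draw of the schedule. By (9) and (17),
$$E_A[T]/H\le E[\hat t\,]+o(1)\le\epsilon+\frac{\Phi(s)+3\epsilon}{1-\epsilon}+o(1).$$
Thus (4) holds up to $O(\epsilon)$. Letting $\epsilon\to0$ sufficiently slowly with $M$ completes the proof. ∎

## Appendix E: The remaining proofs

*Proof of Proposition 1 and Theorem 4(i):* For the upper bounds, omit the tests. Fix $\hat s=s$, respectively $\hat s=(\sigma,\dots,\sigma)$ and $\alpha=\beta=\gamma/2$, and use a nearly optimal schedule from Lemma 2. Appendix D shows that the check succeeds w.h.p. whenever the limiting profile is at most $\hat s$. This gives both upper bounds.

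The lower bound in Proposition 1 follows from (16) with $t_{\max}>\Theta^*(s)$ and Lemma 2.

For Theorem 4(i), divide the $L$ anomalies as evenly as possible among the groups. Changing measure by swapping an anomalous and a normal channel of one group gives $E_Q[Z_0(T)Z_1(T);\Delta=A]\le\gamma$. Hence w.h.p., in every group, at least one inequality in (14) holds at time $T$. The last assertion of Lemma 5 then yields (16), and the lower bound follows. ∎

*Proof of Theorem 2:* (i) Put $R=\max_j1/I_j$. Every separation time is at most $R$, and $R\le\Theta^*(s)$. On $[0,R]$, serve group $j$ at rate $\min\{1,\rho/\pi_j\}/J$. Afterwards use the rates that a nearly optimal schedule $y^*$ for $s$ uses from time $R/J$ on. This family is online.

For $t\le R$ we have $y_j(t)\ge y_j^*(t/J)$, so $y$ never lags behind $y^*$ by more than $(1-1/J)R$ time units. Hence $\Theta(y,s)\le\Theta(y^*,s)+(1-1/J)\Theta^*(s)$, and Theorem 1 applies.

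(ii) Let $e_j$ be the coordinate vectors. Consider the profiles $e_1/4$ and $e_2/4$, whose separation time $R$ is positive. Under $e_j/4$ only group $j$ contributes to $W$. Also $\Theta^*(e_j/4)\ge\pi_j/(4\rho D_j)>\bar u+R$ for small $\rho$. The supremum in (10) may therefore be restricted to those $u$ with $W(u)>\rho R$. For such $u$,
$$t_j(x_j(u))\ge R+\frac{W(u)-\pi_jy_j(R)}{\rho}.$$
Thus $\Theta(y,e_j/4)-\Theta^*(e_j/4)\ge R-\pi_jy_j(R)/\rho$. In an online schedule $y(R)$ is common to the two profiles, so the two excesses sum to at least $R$. This survives randomization, and Theorem 1 gives $\Gamma>1$.

(iii) Take $\pi_j=1/J$, distinct $I_j\in[1,1+\delta]$, $\sigma=2\rho(1+\delta)\le1/4$ and $k=\lceil\log_2J\rceil$. Let $\mathcal S$ consist of the profiles equal to $\sigma$ in $k$ coordinates and $0$ elsewhere. By (7) and (10),
$$\Theta^*(s)\le(1+\sqrt\sigma)^2+2(1+\delta)k/J\qquad\text{on }\mathcal S .$$

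All schedules of an online family agree until $R=(1-\sqrt\sigma)^2/(1+\delta)\le1$. A group with $t_j(\sigma)<R$ has $y_j(R)\ge2\rho$, so at most half of the groups have this property. A uniformly chosen profile has all its nonzero coordinates among them with probability at most $2^{-k}$. Since $\Theta(y,s)\ge t_j(s_j)+1/I_j$, the average completion time over $\mathcal S$ is at least $1/(1+\delta)+(1-2^{-k})R$.

As $\rho,\delta\to0$, the resulting lower bound on $\Gamma$ tends to
$$\frac{2-2^{-k}}{1+2k/J}=2-O(J^{-1}\log J).\qquad∎$$

*Proof of Theorem 3:* The function $(1+v)^2-v^2/\rho$ is nondecreasing as long as $v/(1+v)\le\rho$. Substitute $x=s_j-v^2$ in (8). If $\rho\ge\sqrt{s_j}/(1+\sqrt{s_j})$ for all $j$, the uniform schedule has completion time $\bar u$, and so is optimal. This proves (i).

For (ii), rescale time so that $I_j=1$. Then
$$\Theta^*(s)=\max_{0\le v\le\max_j\sqrt{s_j}}\Big\{(1+v)^2+\frac1\rho\sum_j\pi_j(s_j-v^2)^+\Big\}. \tag{22}$$

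Suppose that $\rho\ge\sqrt2-1$, so that the expression in braces is nondecreasing for $v\le1/\sqrt2$. If all $s_j<1/2$, use the uniform schedule, which is optimal. Otherwise put $\tilde s_j=\max\{s_j,1/2\}$. By (22), $\Theta^*(\tilde s)=\Theta^*(s)$, and we use a nearly optimal schedule for $\tilde s$.

Two profiles with positive separation time agree in every coordinate in which either is at least $1/2$. They therefore receive the same schedule. The family is online, and $\Gamma=1$.

Suppose that $\rho<\sqrt2-1$. Since every $\pi_j<1$, there is $\sigma<1/2$ with
$$\rho<\frac{\sqrt\sigma}{1+\sqrt\sigma}\le\min_j\frac{\rho}{\pi_j}.$$
By (22), $\Theta^*(\sigma e_j)=(1+\sqrt\sigma)^2$ for every $j$. Fix a small $t<\min\{\sigma,r(\sigma)\}$. In an online schedule these $J$ profiles share $y(t)$, with $y_j(t)\le t$ and $\sum_j\pi_jy_j(t)\le\rho t$. Letting $x\downarrow y_j(t)$ in (8) gives
$$\sum_j\pi_j\Theta(y^{\sigma e_j},\sigma e_j)\ge t+\sum_j\pi_j\Big(1+\sqrt{\sigma-y_j(t)}\Big)^2\ge(1+\sqrt\sigma)^2+t\Big(1-\rho\frac{1+\sqrt\sigma}{\sqrt\sigma}\Big)-O(t^2).$$
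For small $t$ the excess is positive and does not depend on the schedule. Hence $\Gamma>1$. ∎

*Proof of Theorem 4(ii):* Put
$$u_j=1/I_j,\qquad p_j=u_j/2,\qquad w=(u_1-u_2)/p_2,\qquad B_0=u_1+p_1w=u_2+(p_1+p_2)w .$$
The assumption on $I_1,I_2$ gives $0<p_1w<u_1$. Choose $t_0$ and $h>0$ with
$$p_1w+(p_1+p_2)h<t_0<\min\{u_1,(p_1+p_2)w\}.$$

Consider the profiles $s=(\rho w,\rho w)$ and $s'=(\rho(w+h),\rho w)$. By (7), $x_j(u)=0$ for $u>u_j+O(\sqrt\rho)$ whenever the profile is $O(\rho)$. So (10) gives
$$B(\rho w)\le B_0+O(\sqrt\rho),\qquad B(\rho(w+h))\le B_0+(p_1+p_2)h+O(\sqrt\rho). \tag{23}$$
Also $d(s,s')\to u_1>t_0$ as $\rho\to0$. For a random online schedule, the event $\mathcal E=\{t_1(s_1')\le t_0\}$ is therefore the same under both profiles.

Bringing group $j$ to $x=\rho w$ uses the entire capacity for $p_jw$ time units. Thus $\Theta(y^s,s)\ge u_1+p_1w=B_0$ always. On $\mathcal E$, the work done by time $\max\{t_0,t_2(s_2)\}$ takes at least $p_1(w+h)+p_2w>t_0$ time units. Hence $t_2(s_2)\ge p_1(w+h)+p_2w$, and $\Theta(y^s,s)\ge B_0+p_1h$. Off $\mathcal E$, we have $\Theta(y^{s'},s')\ge u_1+t_0$.

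Suppose that $B(\max_js_j)$ were achievable, and apply (9) with $\epsilon=\sqrt\rho$. The first bound in (23) forces $P(\mathcal E)=O(\sqrt\rho)$. The second then gives $t_0\le p_1w+(p_1+p_2)h+O(\sqrt\rho)$, which is false for small $\rho$. ∎
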